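# Deciding Whether a Classifier for PDDL Planning Can Be Correct on All Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers written in First-Order Temporal Logic (FTL) are learned from the plans that agents produce on a few small PDDL instances, and are then used on instances of any size. We ask whether some classifier is correct on all instances. We consider finite-memory agents in domains where all but a fixed number of objects are described by unary predicates and never return to a former state. For these agents, checking a given classifier is undecidable, even if it has a single quantifier. We prove that one can nevertheless decide whether a correct classifier exists, with no bound on its size or its quantifiers, and compute one if so. The decision problem is Ackermann-complete. Moreover, whenever some classifier is correct, so is one that only counts objects up to a threshold.

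## 1 Introduction

A PDDL domain describes infinitely many instances, and a first-order formula can be evaluated on all of them. Lequen [14] uses this to recognize planning agents. From plans for a few small instances, the algorithm of [14] learns an FTL formula that holds for one agent and fails for the others, such as "every spanner is eventually carried". The formula is meant to remain correct on other instances, and this is tested on twenty further instances per domain. A successful test does not prove that the formula is always correct. A failed search does not tell whether larger formulas would help.

We study the question behind these experiments: given two agents, does some FTL formula tell them apart on every instance? Our agents have finite memory and handle any number of interchangeable objects. The model covers Childsnack and Spanner, the two domains discussed in [14], once the trays and locations are fixed. Enumerating and verifying formulas cannot answer the question, because verification is undecidable. We show that the question is decidable all the same, and that a correct classifier can be computed whenever one exists.

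The closest results concern separation of languages. Henckell [8] and Place and Zeitoun [19] showed how to decide whether a first-order sentence separates two regular languages. Keskin and Meyer [11] proved that separability of Petri net languages by regular languages is Ackermann-complete. In these works, the separator reads a word over a finite alphabet, and a candidate can be verified. An FTL formula also sees which object takes part in which action, and first-order logic is undecidable on such data words [2].

Our main contribution is to prove that this extra information never helps. If threshold counting cannot separate two agents, then they can choose their objects so that no first-order sentence separates them. Counting features of the kind used in generalized planning [3, 21] are therefore complete for this task.

Several tools are borrowed. We decompose runs in the manner of Mayr, Kosaraju and Lambert [18, 12, 13], with the ranking by dimension of Leroux and Schmitz [16] and the pumping argument of Karp and Miller [10]. Czerwiński and Zetzsche [5] used the geometry of cycle effects for separability. Naming moments by objects is close to the "local time" of Abiteboul, Herr and Van den Bussche [1].

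Section 2 gives the background. Section 3 states the problem and the main theorem, and Section 4 presents the algorithm. Sections 5 to 7 prove that its negative answers are correct.

## 2 Background

### 2.1 Planning with interchangeable objects

All predicates have arity 0 or 1. Types are treated as static unary predicates. Objects whose number is fixed, such as trays, are compiled into the predicate names. The *local state* of an object is the set of unary predicates it satisfies, and local states are numbered $1,\dots,d$. A *trace* is a sequence of states $s_0,\dots,s_\ell$ over a finite non-empty set of objects.

**Definition 1 (Log).** The *step* $\sigma_t$ of a trace consists of the nullary fluents of $s_t$ and the multiset of *moves* $p\to p'$, with $p\ne p'$, that objects make between $s_{t-1}$ and $s_t$. The step $\sigma_0$ has no moves. If $n_p$ objects start in local state $p$ and $m_p$ objects end there, the *log* of the trace is
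$$\mathsf{new}_1^{n_1}\cdots\mathsf{new}_d^{n_d}\;\sigma_0\cdots\sigma_\ell\;\mathsf{old}_1^{m_1}\cdots\mathsf{old}_d^{m_d}.$$

Letters act on $d$ counters. The letter $\mathsf{new}_p$ produces a token on counter $p$, and $\mathsf{old}_p$ consumes one. Each move $p\to p'$ consumes a token on $p$ and produces one on $p'$. We write $\Delta(w)\in\mathbb Z^d$ for the net effect of a word or path $w$. The *marking* after a prefix is its effect.

**Definition 2 (Agent).** An *agent* is a nondeterministic finite automaton that accepts only words of the above shape, with at least one $\mathsf{new}$ letter. Each transition has a *guard* in $\mathbb N^d$, at least as large as what its letter consumes. A *run* is an accepting path of effect $0$ in which the marking before each transition is at least its guard. The traces of the agent are those whose log labels a run.

Throughout, we assume that the moves occurring in the agents' alphabet form an acyclic graph on local states. Hence every object changes fewer than $d$ times.

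An agent thus selects objects by their local states, and ties may be broken in any way. A STRIPS schema gives finitely many transitions, one for each choice of local states and equalities among its parameters, and the guard says that such objects exist. Goals are expressed by forbidding some $\mathsf{old}$ letters. For example, the Spanner agent of [14] that collects everything forbids spanners that end on the ground. The agent that collects just enough forbids spanners that end carried and usable.

### 2.2 First-Order Temporal Logic

As in [14], an FTL formula is a prefix of object quantifiers followed by an LTL formula over atoms, evaluated at $s_0$. We also allow PDDL's equality atoms $x=y$.

A trace can be seen as a two-sorted structure of objects and ordered moments. Every FTL formula translates into a *two-sorted sentence*, that is, a first-order sentence about this structure. So do formulas that nest quantifiers under modalities.

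### 2.3 First-order logic on words

We write $X\equiv_k Y$ if two structures satisfy the same first-order sentences of quantifier rank $k$. Words are structures with a linear order. The following is standard [6, 17].

**Fact 1.**

(a) On words, $\equiv_k$ is a congruence with a finite aperiodic quotient, and $u^r\equiv_k u^s$ for $r,s\ge2^k$.

(b) If $u_1u_2\equiv_{k+1}v$, then $v=v_1v_2$ with $u_1\equiv_k v_1$ and $u_2\equiv_k v_2$.

(c) Give integer weights to letters. The words of total weight $z$ whose prefixes all have weight in $[-h,h]$ form a first-order definable language, since its natural automaton is counter-free.

(d) Disjoint unions preserve $\equiv_k$. So does attaching to each element a structure whose $\equiv_k$-class is determined by the colour of that element. A fixed first-order interpretation maps $\equiv_{k'}$-equivalent structures to $\equiv_k$-equivalent ones when $k'$ is large enough.

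The corresponding translations of formulas are primitive recursive.

Two languages are *inseparable* if they contain $\equiv_k$-equivalent words for every $k$. A *term* is built from letters by concatenation and by *loops* $\tau^\omega$. Its *$r$-instances* are obtained by recursively replacing each loop $\tau^\omega$ with a concatenation of at least $r$, possibly different, $r$-instances of $\tau$. By Fact 1(a), all $2^k$-instances of a term are $\equiv_k$-equivalent.

**Fact 2** ([19, Theorem 3.2 and Section 4]). Let $R^1,R^2\subseteq\Sigma^+$ be recognized by a morphism onto a finite semigroup $S$.

(a) If they contain $\equiv_k$-equivalent words for $k=|\Sigma|2^{|S|^2}$, they are inseparable.

(b) If they are inseparable, some term has $r$-instances in both languages for every $r$.

Item (b) is stated algebraically in [19]. There, some pair of accepting elements, one for each language, belongs to the least family of subsets of $S$ that contains the singletons and is closed under subsets, products and $T\mapsto T^\omega\cup T^{\omega+1}$. Here $T^\omega$ is the idempotent power of $T$. By induction, each set of this family has a term whose $r$-instances realize all its elements, for every $r$.

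### 2.4 Fast-growing bounds

Let $F_0(x)=x+1$ and $F_{r+1}(x)=F_r^{x+1}(x)$. A quantity depending on $d$ and on a parameter $B\ge\max(d,2)$ is *tame* if it is at most $F_{cd}(B)$ for an absolute constant $c$. Tame bounds are closed under primitive recursive operations, composition, and iteration a tame number of times. Tame running time is Ackermannian [20]. Norms are maximum norms.

**Fact 3.**

(a) [7] Let $g$ be tame. Consider a sequence in $\mathbb N^{d+1}$, coloured with $B$ colours, whose $t$-th vector has norm at most $g^t(B)$. If no vector is $\le$ a later one of the same colour, the sequence has tame length.

(b) [16, Sections 3–5] Consider a sequence of $d$-dimensional vector addition systems with states, traversed in order, with prescribed values for some counters at each junction. The existence of a run is decidable in time tame in the input size.

## 3 The perfect classifier problem

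### 3.1 Problem definition

**Problem 1 (Perfect classifier).**

*Input:* Two agents $\mathcal A^1$ and $\mathcal A^2$.

*Output:* An FTL formula that is true on all traces of $\mathcal A^1$ and false on all traces of $\mathcal A^2$, or NONE if there is no such formula.

We call such a formula *perfect*. We let $n\ge2$ bound $d$, the size of the input, and all numbers in it.

### 3.2 Complexity

**Proposition 1.** It is undecidable whether a given formula with one quantifier is perfect. Deciding whether a perfect formula exists is Ackermann-hard, and becomes undecidable if guards may test that a counter is zero.

*Proof.* An agent can simulate a counter machine. All objects start in the local state *fresh*. An increment of counter $i$ moves an object from *fresh* to $c_i$, and a decrement moves one from $c_i$ to *used*.

Let $\mathcal A^1$ simulate a two-counter machine until it halts. It guesses the outcomes of zero tests, and sets a nullary fluent $z_i$ exactly when it guesses that counter $i$ is zero. Let $\mathcal A^2$ have no trace. Then $\exists x.\,\lozenge\bigvee_i(z_i\wedge c_i(x))$ is perfect iff the machine does not halt.

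For the other claims, let the agent accept when it reaches a target state with no object left in any $c_i$. It can be separated from itself iff it has no trace. This is the complement of reachability, which is Ackermann-hard without zero tests [4, 15] and undecidable with them. ∎

**Theorem 2.** Problem 1 can be solved in Ackermannian time, so the existence of a perfect classifier is Ackermann-complete. Moreover, exactly one of the following holds.

1. Some perfect FTL formula is equivalent, on the agents' traces, to a propositional LTL formula whose atoms are nullary fluents and statements "at least $c$ objects are in $p$" or "at least $c$ objects have just moved from $p$ to $p'$".
2. No two-sorted sentence separates the traces of the two agents.

## 4 Reduction to reachability

### 4.1 From traces to words

**Lemma 3.** On traces where every object changes fewer than $d$ times, each two-sorted sentence is equivalent to an FTL formula. The translation is primitive recursive.

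*Proof.* Split time into maximal intervals during which no object changes. By Fact 1(d), a sentence of rank $k$ translates into a sentence about objects and intervals. This sentence uses the order of the intervals, the local states of the objects in them, and the $\equiv_k$-class of the word of nullary fluents along each interval.

Name an interval by a pair $(x,i)$ with $i<d$ if it begins at the $i$-th change of object $x$, or at time $0$ when $i=0$. Quantifiers over intervals become quantifiers over objects followed by finite disjunctions or conjunctions. The following are first-order properties of the joint history of at most two objects:

- a name is defined, or precedes another name;
- an object has a given local state at a name;
- the nullary fluents from one name to another, or to the end, form a word of a given class.

By Kamp's theorem [9, 6], these have quantifier-free FTL definitions. The class of an interval is expressed by quantifying over names to find the next interval. No quantifier lies under a modality, and the set of objects is non-empty, so the result has a prenex form. ∎

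**Flows.** Number the tokens that each letter consumes and produces, so that the $i$-th move of a step consumes its $i$-th input and produces its $i$-th output. A *flow* on a word is a bijection from produced tokens to consumed tokens that respects counters and always leads to a strictly later position. We view it as finitely many edge relations on the positions.

**Lemma 4.** Suppose that, for every $k$, the agents have runs whose labels can be equipped with flows so as to become $\equiv_k$-equivalent. Then no two-sorted sentence separates their traces.

*Proof.* Take one object for each $\mathsf{new}$ letter, and let it follow the edges. This gives a trace whose log is the label of the run. Each object follows at most $d$ edges, so the trace is obtained by a fixed first-order interpretation. Fact 1(d) concludes. ∎

### 4.2 The algorithm

Deciding properties of all the markings along a run would require unboundedly many zero tests. We therefore let the agents report their markings, and check the reports at boundedly many positions.

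**Definition 3 (Report).** A *$K$-report* of a run attaches a vector of $\{0,\dots,K\}^d$ to each position. It is *truthful* at a position if that vector is the marking after the position, with entries capped at $K$. It is *$H$-honest* if it is truthful at every position singled out by a monadic second-order (MSO) formula of size at most $H$, evaluated on the word of transitions and vectors. The *reported word* is the label of the run together with the vectors.

> **Algorithm 1.**
>
> 1. Compute the tame bounds $K$ and $H$ of Proposition 6, for the function $f$ of Proposition 8.
> 2. For $a=1,2$, compute the set $\mathrm{Cl}^a$ of $\equiv_K$-classes of reported words of $H$-honest $K$-reports of runs of $\mathcal A^a$.
> 3. If $\mathrm{Cl}^1\cap\mathrm{Cl}^2\neq\varnothing$, return NONE.
> 4. Otherwise, return an FTL formula saying that the log, reported truthfully everywhere, has its class in $\mathrm{Cl}^1$.

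*Proof of Theorem 2, assuming Propositions 6 and 8.* For step 2, fix a class. Consider the annotated accepting paths whose reported word is in that class, with the positions singled out by formulas of size at most $H$ marked. They form a regular language with an automaton of tame size, and the number of marks is tame. At a mark, honesty requires each counter to equal a constant or to be at least $K$. Lower bounds and guards are simulated by a subtraction followed by an addition. Enumerating the states and vectors at the marks leaves tamely many instances of Fact 3(b).

For step 4, each step of a trace and its capped marking are definable from threshold counts. The classes of the $\mathsf{new}$ and $\mathsf{old}$ parts depend only on the numbers $n_p$ and $m_p$, capped at $K+2^K+1$. The required property is thus a first-order property of the sequence of atoms listed in the theorem. Kamp's theorem expresses it in LTL, and Lemma 3 expresses it in FTL. Reports that are truthful everywhere are honest, so this formula is perfect.

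If the algorithm returns NONE, Propositions 6 and 8 and Lemma 4 give the second alternative. Hardness is Proposition 1. ∎

## 5 Decomposing a pair of runs

### 5.1 Pairs and links

A *pair* $x=(x^1,x^2)$ consists of a path in each of two automata. It has *precision* $k$ if the two labels are $\equiv_k$-equivalent. By Fact 1(b), we can *cut* one path anywhere and answer with a cut of the other, at the cost of one unit of precision. A *single step* is a pair of transitions with the same letter.

Let $\alpha$ and $\beta$ be pairs of states. A *link* from $\alpha$ to $\beta$ is a sequence of pairs from $\alpha$ to $\beta$ whose $k$-th member has precision $k$. Links can be concatenated memberwise. A pair from $\alpha$ to $\beta$ is *reversible* if there is a link from $\beta$ to $\alpha$.

Fact 2(a) gives a principle that we call *transfer*. Suppose that the paths of a pair have properties recognized by automata of tame size, and that its precision exceeds a suitable tame bound. Then there is a link with the same endpoints, all of whose members have these properties.

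**Lemma 5.** Let $x$ be a pair in automata of size at most $B$, with precision above a suitable tame bound. Then tamely many cuts split $x$ into single steps and reversible pairs. Each cut is defined on one side, from the ends of the piece being cut, by an MSO formula of tame size. Any answer given by Fact 1(b) may be used on the other side.

*Proof.* Let $k_0$ be a precision that suffices to transfer endpoints, and let $[y]$ denote the $\equiv_{k_0}$-class of the label of $y$. The *profile* of a path $y$ consists of its two end states and $[y]$. We use induction on the number of profiles of non-empty factors of $x^1$, plus the same number for $x^2$. Empty pairs are discarded. Let $p^a$ be the profile of $x^a$.

Start with the remainder $r=x$. For $a=1,2$ in turn, take the shortest prefix of $r^a$ that contains a factor of profile $p^a$, and cut before and after its last transition. This removes from $r$ a single step and a pair whose side $a$ has no factor of profile $p^a$. The induction hypothesis applies to that pair. Then do the same with suffixes. If the required factor is ever missing, the induction hypothesis applies to the remainder itself.

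Otherwise $x=x'\,r\,x''$, where both $x'^a$ and $x''^a$ contain a factor of profile $p^a$, for $a=1,2$. We show that $r$ is reversible. The part $y^a$ of $x^a$ between these two factors leads from the last state of $x^a$ to its first state. Hence $x''^a y^a x'^a$ leads from the end of $r^a$ to its start.

Let $h,h',h''$ be the classes of $x,x',x''$, which are the same on both sides. In the monoid of classes, $h''[y^a]h'$ is a factor of $h[y^a]h$, which is a factor of $h$. In turn, $h$ is a factor of both $h'$ and $h''$. All these elements are therefore $\mathcal J$-equivalent. The monoid is finite, so $h''[y^a]h'$ is $\mathcal R$-equivalent to $h''$ and $\mathcal L$-equivalent to $h'$. An aperiodic monoid has at most one such element. The two return paths thus have the same class, and transfer gives a link.

The depth of the induction is at most twice the number of profiles, and each call makes at most eight cuts. ∎

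### 5.2 Stable frames

**Definition 4 (Frame).** A *frame* of *scale* $B\ge n$ consists of:

- a run of each agent, factorized into $m\le B$ non-empty pairs $x_1,\dots,x_m$, called *segments*;
- for each $j$, an integer matrix $P_j$ with $d$ columns, independent rows (possibly none) and entries of absolute value at most $B$, such that $\|P_j\Delta(y)\|\le B$ for every prefix $y$ of $x_j^1$ or $x_j^2$.

Let $c_j^a$ be the marking after $x_j^a$, with $c_0^a=c_m^a=0$. Let $V_j=\ker P_j\subseteq\mathbb Q^d$. Counter $i$ is *frozen* in segment $j$ if all vectors of $V_j$ vanish at $i$.

The finite automaton $\mathcal A_j^a$ simulates $\mathcal A^a$ and remembers the marking modulo $V_j$. Its states are the pairs $(q,c+V_j)$ with $c\in\mathbb Z^d$ and $\|P_j(c-c_{j-1}^a)\|\le B$. It checks the guards on frozen counters only. It has tame size, and $x_j^a$ is one of its paths.

**Definition 5 (Stability).** A frame of scale $B$ is *$f$-stable* if the following hold.

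- **(S1)** Each segment $x_j$ has precision $f(B)$, and is a single step or is reversible in $(\mathcal A_j^1,\mathcal A_j^2)$.
- **(S2)** At each cut $j$, each counter $i$ is *small*, meaning $c_j^1(i)=c_j^2(i)\le B$, or *large*, meaning that both values are at least $f(B)$.
- **(S3)** If $e\in\mathbb Z^d$, $\|e\|\le f(B)$, and $|e\cdot\Delta(y)|\le f(B)$ for all prefixes $y$ of $x_j^1$, then $e$ is orthogonal to $V_j$.

**Proposition 6.** For every increasing tame $f$ with $f(B)>B$, there are $K$ and $H$, tame in $n$, such that $\mathrm{Cl}^1\cap\mathrm{Cl}^2\ne\varnothing$ implies that an $f$-stable frame exists.

*Proof.* Take two honest reports with $\equiv_K$-equivalent reported words. We answer every cut by applying Fact 1(b) to the reported words and choosing the first suitable position.

Start with one segment and a matrix without rows, and apply Lemma 5. Pieces always inherit the matrix of their parent. Once the scale is at least doubled, the automata of a piece contain those of its parent. Reversibility is therefore preserved, and it is also preserved by any later increase of the scale. Now repeat the following round.

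1. Replace $B$ with $f(B)$ until no value $c_j^1(i)$ lies strictly between $B$ and $f(B)$. Each value causes at most one replacement.
2. If (S3) holds, stop. Otherwise, add an offending $e$ as a row of $P_j$. By Fact 1(c), $e$ obeys the same bound on $x_j^2$. Apply Lemma 5 to $x_j$ in its new automata, and raise the scale accordingly.

We let the scale also bound the number of cuts made so far. For some tame $g\ge f$, a round raises the scale to at most $g(B)$ and needs precision at most $g(B)$.

Let $m_r$ be the number of segments with $\dim V_j=r$. Each round that does not stop decreases $(m_d,\dots,m_0)$ lexicographically. By Fact 3(a), all scales stay below a tame bound $B^*$ that does not depend on $K$ or $H$. With $K=B^*+g(B^*)$, the precision always suffices. The final frame satisfies (S1) and (S3).

On each side, every cut is defined from earlier ones by an MSO formula of tame size. So all cuts are definable within a tame size $H$, and both reports are truthful there. Equivalent non-empty words end with the same letter. Hence $c_j^1$ and $c_j^2$ agree when capped at $K$, and (S2) follows from step 1. ∎

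## 6 Bundling equivalent words

Equivalent words need not stay equivalent once flows are added, since a flow can reveal information such as parities. We will build flows out of pieces of bounded size. This section provides the pieces.

Let $E$ be a finite set, and let letters have weights in $\mathbb Z^E$. The weight of a word, or of a set of positions, is the sum of the weights of its letters.

**Definition 6 (Bundles).** A pair of languages $(R^1,R^2)$ *has bundles in* $X\subseteq\mathbb Z^E$ if there is a constant $s$ with the following property. For every $k$, there are words $u^a\in R^a$ and partitions of their positions into *bundles* of size at most $s$ and weight in $X$, such that the two words are $\equiv_k$-equivalent when the relation "same bundle" is added.

**Lemma 7.** Let $\Lambda$ be a subgroup of $\mathbb Z^E$, and let $R^1,R^2$ be regular. Suppose that there are non-empty words $u_k^a\in R^a$ with $u_k^1\equiv_k u_k^2$ for all $k$. Suppose also that their weights lie in $\Lambda$, and that the weights of their prefixes take finitely many values modulo $\Lambda$ altogether. Then $(R^1,R^2)$ has bundles in $\Lambda$.

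*Proof.* We use induction on the size of the torsion subgroup of $\mathbb Z^E/\Lambda$. Restrict $R^a$ to the words whose weight is in $\Lambda$ and whose prefix weights take only the given values. The languages remain regular and inseparable. Take a term as in Fact 2(b).

The *body* of a loop consists of its letters that lie in no deeper loop. An instance of a term has a natural partition, with one bundle for the body of each iteration of each loop and one for the letters outside all loops. Tag the letters of the term by their places in it, and end each iteration with a separator specific to its loop. The natural partition is then first-order definable. Hence, for large $r$, all $r$-instances of a term are $\equiv_k$-equivalent with their natural partitions.

If all bodies have weight in $\Lambda$, so do the letters outside all loops, and we are done.

Otherwise, take an innermost loop $\tau^\omega$ whose body has weight $z\notin\Lambda$. Every instance of $\tau$ has weight $z$ modulo $\Lambda$. The loop is iterated arbitrarily often and there are finitely many prefix weights, so $z$ has finite order $o$ modulo $\Lambda$.

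Take $r$-instances in $R^1$ and $R^2$, with $r$ large, and consider in each the first occurrence of this loop. In the middle third of its iterations, some $p^a\ge1$ consecutive iterations form a cycle at a state $q^a$ of a deterministic automaton for $R^a$. Insert a marker $\circ$ of weight $0$ before them. For infinitely many $r$, the pair $(q^1,q^2)$ is the same. Let
$$\widetilde R^a=\{u\circ v : uv\in R^a\text{ and }u\text{ leads to }q^a\}.$$
The two marked words are $(\lfloor r/3\rfloor-1)$-instances of one term. This term is obtained by unrolling each enclosing loop once and replacing the first $\tau^\omega$ with $\tau^\omega\circ\tau^\omega$. By induction, $(\widetilde R^1,\widetilde R^2)$ has bundles in $\Lambda+\mathbb Zz$.

Take bundled words witnessing this. For each bundle, choose $\nu\in\{0,\dots,o-1\}$ such that its weight plus $\nu z$ lies in $\Lambda$. The whole word has weight in $\Lambda$, so these numbers sum to a multiple of $o$. On side $a$, replace the marker with:

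- $\nu$ instances of $\tau$ for each bundle, taking the bundles in the order of their first positions;
- then $e^a$ blocks of $o$ instances each.

Choose $e^a$ large and such that the total number of instances is a multiple of $p^a$. Read the instances off the cycle at $q^a$, repeated as often as needed. The resulting word is in $R^a$.

Each old bundle absorbs the bodies of its $\nu$ instances. The bodies in each block form a new bundle, and deeper loops keep their natural bundles. All weights are now in $\Lambda$, and the sizes are bounded independently of $k$.

The construction attaches equivalent instances of $\tau$ to the bundles and to the elements of a linear order of length $e^a$, and then applies a fixed interpretation. By Fact 1(d), the results are $\equiv_k$-equivalent when $r$, $e^1$, $e^2$ and the initial precision are large enough. ∎

## 7 Construction of equivalent flows

**Proposition 8.** There is a tame $f$ such that, if an $f$-stable frame exists, the hypothesis of Lemma 4 holds.

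We fix an $f$-stable frame of scale $B$. The proof needs $f(B)$ to exceed finitely many tame bounds, none of which depends on $f$. We take $f=F_{cd}$ with $c$ large enough.

Let $\alpha_j$ and $\beta_j$ be the pairs of states of $(\mathcal A_j^1,\mathcal A_j^2)$ at the ends of $x_j$. If $x_j$ is reversible, let $N_j$ be the set of pairs of states with links to and from $\alpha_j$. By transfer, $N_j$ contains $\beta_j$, as well as every pair of states obtained by making a tame number of cuts in $x_j$.

A frozen counter is a linear function of $P_jc$, so it varies by a tame amount in $\mathcal A_j^a$. It is therefore small at both ends of the segment or large at both ends. In the first case we call it *tracked*. If $x_j$ is a single step, (S3) gives $V_j=0$, so all counters are frozen.

### 7.1 Pumps and zones

**Lemma 9.** Let $x_j$ be reversible, and let $I_0$ be the set of counters that are small at its start and not frozen. Put $\eta_0=\alpha_j$ and $b_0=c_{j-1}^1$. There are sets $I_0\supsetneq\dots\supsetneq I_r=\varnothing$ and, for $1\le t\le r$:

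- a pair $\eta_t\in N_j$ and vectors $b_t,\delta_t\in\mathbb N^{I_{t-1}}$, where $\delta_t$ has support $I_{t-1}\setminus I_t$;
- a link $\pi_t$ from $\eta_{t-1}$ to $\eta_t$, and a link $\ell_t$ from $\eta_t$ to itself.

On the counters of $I_{t-1}$, every path of $\pi_t$ leads from $b_{t-1}$ to $b_t$, and every path of $\ell_t$ leads from $b_t$ to $b_t+\delta_t$. On these counters, the paths respect the guards and stay below a bound independent of $k$.

*Proof.* Apply (S3) to unit vectors. Since markings are non-negative, each counter of $I_0$ exceeds $f(B)$ somewhere in $x_j^1$.

Suppose that we have reached a cut with states $\eta_{t-1}$, before which the counters of $I_{t-1}\ne\varnothing$ stay below a tame bound $B'$. Cut $x_j^1$ where their maximum first exceeds $B'+n$, then $B'+2n$, and so on. The vectors of values at these cuts are distinct and grow linearly.

By Fact 3(a), after tamely many cuts, two of them have the same pair of states $\eta_t$ and values $b_t\le b_t+\delta_t$, with $\delta_t\ne0$. By Fact 1(c), side 2 has the same values at these cuts and is also tamely bounded. Transfer turns the two pieces into $\pi_t$ and $\ell_t$. We continue from the first of the two cuts. There are at most $d$ rounds. ∎

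By symmetry, the mirror statement holds at the end of the segment. We mark its objects with primes.

**Zones.** Split each counter into a *local* and a *global* copy, whose sum is its real value. Add *virtual* letters that *export* one token from the local copy to the global one, or *import* one back. Replace each reversible segment $j$ with the sequence of *zones*
$$X_1,Y_1,\dots,X_r,Y_r,X_{r+1},\ \ Z_j,\ \ X'_{r'+1},Y'_{r'},X'_{r'},\dots,Y'_1,X'_1 .$$
Each other segment gives a single zone $Z_j$.

In a zone, every counter is either local or global, and ordinary letters act on the corresponding copy. Tracked counters are local in all zones of their segment. The counters of $I_{t-1}$ are also local in $X_t$ and $Y_t$. Exports are allowed only for the counters of $I_{t-1}\setminus I_t$, in $Y_t$ and $X_{t+1}$. Primed zones follow the mirror rules, with imports. All other counters are global. Thus a counter that is small at a cut is local in both adjacent zones.

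**Configurations.** A *configuration* of side $a$ consists of a state of $\mathcal A_j^a$ and values for the local copies. We fix the configurations at the boundaries of zones as follows.

- At the ends of segment $j$, the states are $\alpha_j$ and $\beta_j$, and the local copies hold the small values.
- At both ends of $Y_t$, the states are $\eta_t$, and the local copies of $I_{t-1}$ hold $b_t$. The zones $Y'_t$ are symmetric.
- At both ends of $Z_j$, for a reversible segment, the states are $\alpha_j$.

Tracked counters always have the value given by the state. The remaining local copies are zero.

A word is *admissible* between two configurations if it labels a path between them on which the local copies stay in $[0,h]$ and the guards hold on local counters. Here $h$ is a constant that accommodates the tracked counters and the links of Lemma 9. Admissibility is a regular condition.

**Sites.** A *site* is the boundary configuration of a zone $Y_t$ or $Y'_t$, or a pair of $N_j$ in the zone $Z_j$ of a reversible segment. Each site $s$ has a marker $[s]$, which has no effect and can be read only at $s$. Let $R_s^a$ be the set of admissible words without markers that lead from $s$ to itself on side $a$.

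**Weights.** Letters are tagged with their zones. Let $E$ be the set of pairs (zone, counter), and let $\iota_Z:\mathbb Q^d\to\mathbb Q^E$ be the inclusion of the block of $Z$. We write $\iota_j$ for $\iota_{Z_j}$. The weight of a letter in $Z$ is $\iota_Z$ of its effect on the global copies.

Let $Z,Z'$ be consecutive zones, and let $i$ be global in at least one of them. The vector $\iota_Z(\mathbf 1_i)-\iota_{Z'}(\mathbf 1_i)$ is a *crossing*. It represents a token passed from $Z$ to $Z'$. Let $\mathcal C$ be the set of finite sums of crossings, including $0$. If $i$ is large at cut $j$, then
$$\theta_{j,i}=\iota_j(\mathbf 1_i)-\iota_{j+1}(\mathbf 1_i)\in\mathcal C .$$

### 7.2 Completing bundles

We want bundles in $\mathcal C$, since such a bundle can match its tokens internally without sending any to an earlier zone. Other bundles will be completed by adding loops at the sites.

Let $\langle z\rangle$ be an auxiliary letter of weight $z$, and list the sites as $s_1,s_2,\dots$. Define
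$$\mathrm{Kit}_z^a=\langle z\rangle\,[s_1]R_{s_1}^a\,[s_2]R_{s_2}^a\cdots$$
Let $\mathcal G$ be the set of $z\in\mathbb Z^E$ such that $(\mathrm{Kit}_z^1,\mathrm{Kit}_z^2)$ has bundles in $\mathcal C$.

**Lemma 10.**

(a) $\mathcal G$ contains $\mathcal C$ and is closed under addition.

(b) Suppose that each word of $R^a$ contains every site marker once, and that $R^a$ is closed under inserting words of $R_s^a$ after $[s]$. If $(R^1,R^2)$ has bundles in $\mathcal G$, it has bundles in $\mathcal C$.

(c) Let $W$ be a subspace of $\mathbb Q^E$, and let $M\ge1$ satisfy $M(W\cap\mathbb Z^E)\subseteq\mathcal G$. Let $y_k^a\in R_s^a$ with $y_k^1\equiv_k y_k^2$. Suppose that, modulo $W$, the words $y_k^1$ all have weight $z\in\mathbb Z^E$ and have finitely many prefix weights altogether. Then $-Mz\in\mathcal G$.

*Proof.* (a) For $z\in\mathcal C$, use empty loops and singleton bundles. For a sum $z+z'$, concatenate the two witnesses site by site, and merge the bundles of $\langle z\rangle$ and $\langle z'\rangle$.

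(b) Bundles of bounded size have finitely many possible weights. For each bundle, of weight $z$ say, take a copy of a witness for $z\in\mathcal G$. Insert its loops after the corresponding markers, ordering the copies by the first positions of the bundles. In that copy, delete the markers and let the bundle take the place of $\langle z\rangle$. All bundles now have weight in $\mathcal C$ and bounded size. Equivalence is preserved by Fact 1(d).

(c) By Fact 1(c), applied to integer equations for $W$, the hypotheses also hold on side 2 for large $k$. Let $\Lambda=M(W\cap\mathbb Z^E)$. Then $(y_k^a)^M$ has weight $Mz$ modulo $\Lambda$. Put this word at site $s$ in $\mathrm{Kit}_{-Mz}^a$. Since $\Lambda$ has finite index in $W\cap\mathbb Z^E$, Lemma 7 gives bundles in $\Lambda\subseteq\mathcal G$. Item (b) concludes. ∎

Let $T$ be the span of the spaces $\iota_jV_j$ and the vectors $\theta_{j,i}$.

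**Lemma 11.** There is a tame $M\ge1$ with $M(T\cap\mathbb Z^E)\subseteq\mathcal G$.

*Proof.* We maintain a subspace $W$, spanned by integer vectors of tame norm, and a tame $M$ with $M(W\cap\mathbb Z^E)\subseteq\mathcal G$. Initially $W=0$ and $M=1$. We show that $W$ can be enlarged as long as $T\not\subseteq W$. This can happen at most $|E|$ times.

Write $w_j(y)$ for the weight of a path $y$ read in $Z_j$. For a reversible segment $j$, define a graph on $N_j$ whose edge labels are $0$ or weights of single letters in $Z_j$. There is an edge from $\alpha$ to $\beta$ labelled $z$ if some link from $\alpha$ to $\beta$ has, on side 1 and modulo $W$, weight $z$ and finitely many prefix weights.

Call *generators* the total labels of the simple cycles of these graphs and the vectors $-\theta_{j,i}$. Their norms have a tame bound that does not depend on $W$. By Lemma 10(a) and (c), $-Mz\in\mathcal G$ for every generator $z$.

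Suppose first that a non-empty sum $z_1+\dots+z_p$ of generators outside $W$ lies in $W$, repetitions being allowed. Then $M(z_1+\dots+z_p)\in\mathcal G$. Adding the vectors $-Mz_{t'}$ for $t'\ne t$ shows that $Mz_t\in\mathcal G$. We add the $z_t$ to $W$, and multiply $M$ by the index of $(W\cap\mathbb Z^E)+\sum_t\mathbb Zz_t$ among the integer points of the new space. This index is tame.

Suppose now that there is no such sum. We show that $T\subseteq W$. By Gordan's theorem, some integer linear form $\lambda$ vanishes on $W$ and is at least $1$ on every generator outside $W$. Let $Q$ be an integer matrix with kernel $W$. Both depend only on a set of tame vectors, so both can be chosen with tame entries.

A walk in one of the graphs decomposes into a simple path and simple cycles. If its total label is $z$, and $\nu$ of these cycles have labels outside $W$, then
$$\lambda(z)\ge\nu-C\qquad\text{and}\qquad\|Qz\|\le C(\nu+1)$$
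for a tame $C$. We take $C$ large enough to bound $\lambda$ and $Q$ on single letters as well. Thus $\lambda(z)\ge-C$ always, and $\lambda(z)\ge1$ if $\|Qz\|\ge R:=C(C+2)$.

For a reversible segment, split $x_j^1$ from left to right into $\nu_j$ factors $y$, each ending as soon as $\|Qw_j(y)\|\ge R$, and a final rest. We claim that each factor, and the rest, has the weight of a walk modulo $W$.

To see this, treat one factor at a time. Along it, $Qw_j$ takes tamely many values. Cut the segment at both ends of the factor. Then cut at the last occurrence in the factor of its initial value, at the last occurrence of the value that follows, and so on. This makes tamely many pieces. Modulo $W$, each has weight $0$ or the weight of its first letter. By transfer, each piece gives an edge, which proves the claim.

Therefore $\lambda(w_j(x_j^1))\ge\nu_j-C$. This also holds for the other segments, which are single steps, with $\nu_j=0$. Since $\Delta(x_j^1)=c_j^1-c_{j-1}^1$, the vector
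$$\sum_j w_j(x_j^1)+\sum_{i\text{ large at }j}c_j^1(i)\,(-\theta_{j,i})$$
involves only small values, and has norm at most $B$. Applying $\lambda$ gives a tame $C'$ with
$$\sum_j\nu_j+\sum_{i\text{ large at }j}c_j^1(i)\,\lambda(-\theta_{j,i})\le C'.$$
All terms are non-negative integers, and large values exceed $C'$. Hence $\lambda(\theta_{j,i})=0$, so $\theta_{j,i}\in W$.

Moreover, $\|Qw_j(y)\|\le(C'+1)(R+C)\le f(B)$ for every prefix $y$ of $x_j^1$. Each row of $Qw_j$ is an integer linear function of $\Delta(y)$ with tame coefficients, so by (S3) it vanishes on $V_j$. Vectors of $V_j$ are zero on tracked counters, so this says that $\iota_jV_j\subseteq W$. Thus $T\subseteq W$. ∎

Let $\Lambda^*=\mathcal G\cap-\mathcal G$. This is a group, and its span $W^*$ contains $T$.

**Lemma 12.** Every crossing belongs to $\Lambda^*$.

*Proof.* Suppose that $z$ is a sum of crossings and that $-M'z\in\mathcal G$ for some $M'\ge1$. Adding back all crossings of $M'z$ but one shows that every summand of $z$ is in $\Lambda^*$. By Lemma 11, this applies to each $\theta_{j,i}$.

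Every other crossing is a summand of some $z_t=\iota_{Y_t}(\delta_t)-\iota_j(\delta_t)$, or of its mirror image. We treat these by induction on $t$. If $i$ is global in $Y_t$, the crossings of $i$ between $Y_t$ and $Z_j$ have already been treated. So $\iota_{Y_t}(\mathbf 1_i)$ and $\iota_j(\mathbf 1_i)$ agree modulo $W^*$.

Hence a prefix $y$ of a path of $\ell_t$, read in $Y_t$, has weight $\iota_j(\Delta(y)-\Delta_{\rm loc}(y))$ modulo $W^*$, where $\Delta_{\rm loc}$ is the effect on local counters. This takes finitely many values, because $\Delta_{\rm loc}(y)$ is bounded and $\Delta(y)$ takes finitely many values modulo $V_j$.

For the whole loop, the effect lies in $V_j$ and the local effect is $\delta_t$. The loop followed by the export of $\delta_t$ is thus admissible from the site of $Y_t$ to itself, and has weight $z_t$ modulo $W^*$. Lemma 10(c) gives $-M'z_t\in\mathcal G$ for some $M'\ge1$. The primed zones are symmetric. ∎

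### 7.3 Assembling the flows

*Proof of Proposition 8.* We build on each side a bundled word $S$ that goes through all zones, and a bundled word $U$ made of loops. We then combine $S$ with many copies of $U$. Let $M$ be as in Lemma 11.

**The word $S$.** Let $\mathcal S^a$ consist of the words that go through all zones in order, admissibly between the boundary configurations, and contain every site marker once. We exhibit words that satisfy Lemma 7 for $\Lambda^*$.

A segment that is not reversible is kept as it is. In a reversible segment, the zone $X_t$ first exports the local content of the counters that have just become global, and then follows $\pi_t$. The zone $X_{r+1}$ does the same with a link from $\eta_r$ to $\alpha_j$. The zone $Y_t$ holds only its marker, and primed zones are symmetric. The zone $Z_j$ follows a *tour*, that is, a link from $\alpha_j$ to itself through all of $N_j$, and reads the markers on the way.

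Let $\xi$ be the link from $\alpha_j$ to $\beta_j$ formed by all these paths. Transfer gives a link $\chi$ with the same endpoints whose effect on side $a$ is $\Delta(x_j^a)$ modulo $M$. Let $\rho$ be a link from $\beta_j$ to $\alpha_j$, and append $\chi\rho(\xi\rho)^{M-1}$ to the tour. The total effect in the segment now differs from $\Delta(x_j^a)$ by a vector of $V_j\cap M\mathbb Z^d$.

By Lemma 12, all weights that occur in segment $j$ can be moved to $Z_j$ modulo $\Lambda^*$. A prefix of the segment then has weight $\iota_j$ of its effect minus the change of the local copies. This takes finitely many values modulo $W^*$, and hence modulo $\Lambda^*$. By Lemma 11, the weight of the whole word is congruent to $\sum_{i\text{ large at }j}c_j^a(i)\theta_{j,i}$, which lies in $\Lambda^*$.

By Lemmas 7 and 10(b), $(\mathcal S^1,\mathcal S^2)$ has bundles in $\mathcal C$. Let $S$ be a witness on one side.

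**The word $U$.** Let $\mathcal U^a$ consist of the words formed by one admissible loop at the boundary configuration of each zone that has sites, in the order of the zones, with every marker occurring once. Let $\kappa$ be the sum of all crossings. Take the word with $M$ tours in each such $Z_j$, of which only the first reads markers, and with only the marker in each other zone. Prefix it with $\langle-\kappa\rangle$. Its weight is in $\Lambda^*$, and there are again finitely many prefix weights modulo $\Lambda^*$.

Hence $(\langle-\kappa\rangle\mathcal U^1,\langle-\kappa\rangle\mathcal U^2)$ has bundles in $\mathcal C$. Let $U$ be a witness with the auxiliary letter deleted. All its bundles have weight in $\mathcal C$, and its total weight is in $\kappa+\mathcal C$.

**From bundles to edges.** In each bundle of $S$ and $U$, and for each counter, match the $\nu$-th global token produced with the $\nu$-th global token consumed. The weight of the bundle is in $\mathcal C$, so this is a bijection, and no edge leads to an earlier zone.

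Call an edge *backward* if it does not lead to a strictly later position. A backward edge lies within one zone. Its counter is global there, because no zone both produces and consumes global tokens of a local counter.

For each crossing, some edge of $U$ on that counter passes over that boundary. We *select* the first such edge.

**Repeating $U$.** Let $D$ list the backward edges of $S$ and $U$, followed by $n$ spare elements. Order $\{1,2\}\times D$ lexicographically, and take one copy of $U$, with its edges, for each element. Form the word that lists, zone by zone, the part of $S$ and then the parts of all the copies. This word is admissible.

Let $i$ be global in $Z$. All counters are local in the first and last zones, so $i$ has crossings at both ends of $Z$. For $x\in D$, we use two selected edges on counter $i$.

- The edge entering $Z$ in copy $(2,x)$ passes over the part of $S$ in $Z$, and over the parts of all copies $(1,\cdot)$ in $Z$.
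- The edge leaving $Z$ in copy $(1,x)$ passes over the parts of all copies $(2,\cdot)$ in $Z$.

**Removing backward edges.** Let $x$ be a backward edge, with zone $Z$ and counter $i$. Let $p\to q$ be one of the two edges just described. The occurrences $p_1\to q_1,\dots,p_r\to q_r$ of $x$ under it lie in distinct parts, so
$$p<q_1\le p_1<q_2\le\dots<q_r\le p_r<q .$$
If $r\ge1$, replace these $r+1$ edges with
$$p\to q_1,\quad p_1\to q_2,\quad\dots,\quad p_r\to q .$$
Do this for both edges and for every backward $x$. Different $x$ use selected edges of different copies, so the replacements do not interfere. We obtain a flow on the global copies.

The spare elements provide $n$ edges over every position of $Z$, for each counter that is global in $Z$. So the guards hold on global counters. They hold on local counters by admissibility.

**Local tokens and virtual letters.** Match local tokens in last-in, first-out order. The local copies are bounded by $h$, so this matching is first-order definable by Fact 1(c).

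Finally, delete the markers and the virtual letters, and compose the edges that pass through virtual letters. Along such a chain, exports and imports alternate, and no zone contains both. The length of a chain is therefore bounded in terms of the number of zones.

The result is the label of a run of $\mathcal A^a$, equipped with a flow. It is obtained from the disjoint union of the bundled words $S$ and $U$ by a first-order interpretation that depends neither on $a$ nor on $k$. Choosing witnesses of sufficient precision and applying Fact 1(d), the results on the two sides are $\equiv_k$-equivalent. ∎

## 8 Conclusion

We have shown that, for finite-memory agents acting on interchangeable objects with acyclic life cycles, one can decide whether some FTL classifier is correct on every instance, and compute one if so. This holds although a proposed classifier cannot be verified. Threshold counts of objects and of their moves always suffice.

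The algorithm is not practical, and its output need not be short or have the $\forall^*\exists^*$ form used in [14]. The model also treats every way of breaking ties between objects as a behaviour of the agent. Acyclicity is used only in Lemmas 3 and 4. We leave open whether the problem remains decidable when objects may change unboundedly often.

## References

[1] S. Abiteboul, L. Herr, J. Van den Bussche. Temporal connectives versus explicit timestamps to query temporal databases. *JCSS* 58(1), 1999.

[2] M. Bojańczyk, C. David, A. Muscholl, T. Schwentick, L. Segoufin. Two-variable logic on data words. *ACM TOCL* 12(4), 2011.

[3] B. Bonet, H. Geffner. Features, projections, and representation change for generalized planning. *IJCAI*, 2018.

[4] W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. *FOCS*, 2021.

[5] W. Czerwiński, G. Zetzsche. An approach to regular separability in vector addition systems. *LICS*, 2020.

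[6] V. Diekert, P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*, 2008.

[7] D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. *LICS*, 2011.

[8] K. Henckell. Pointlike sets: the finest aperiodic cover of a finite semigroup. *J. Pure Appl. Algebra* 55, 1988.

[9] H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.

[10] R. Karp, R. Miller. Parallel program schemata. *JCSS* 3(2), 1969.

[11] E. Keskin, R. Meyer. On the separability problem of VASS reachability languages. *LICS*, 2024. arXiv:2401.16095.

[12] S. R. Kosaraju. Decidability of reachability in vector addition systems. *STOC*, 1982.

[13] J.-L. Lambert. A structure to decide reachability in Petri nets. *TCS* 99(1), 1992.

[14] A. Lequen. Learning interpretable classifiers for PDDL planning. *ECAI*, 2024.

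[15] J. Leroux. The reachability problem for Petri nets is not primitive recursive. *FOCS*, 2021.

[16] J. Leroux, S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. *LICS*, 2019. arXiv:1903.08575.

[17] J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic* 126, 2004.

[18] E. W. Mayr. An algorithm for the general Petri net reachability problem. *STOC*, 1981.

[19] T. Place, M. Zeitoun. Separating regular languages with first-order logic. *LMCS* 12(1), 2016. arXiv:1402.3277.

[20] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM ToCT* 8(1), 2016.

[21] S. Srivastava, N. Immerman, S. Zilberstein. A new representation and associated algorithms for generalized planning. *Artificial Intelligence* 175(2), 2011.
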